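\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fclass}{\mathcal{F}}
\newcommand{\pred}[1]{[\![ #1 ]\!]}
\newcommand{\pa}{\mathrm{pa}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Learning Bounded Treewidth Models through Unknown Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning a graphical model one seeks to approximate the joint distribution of $n$ variables from iid samples, without being told which variables interact. This takes polynomial time when the graph has bounded treewidth and the variables are seen directly. Often each variable is seen only through its own unknown noisy channel, and the observed distribution then need not be Markov on any sparse graph. Beyond binary variables on a tree, existing polynomial time methods require known channels or non-degenerate interactions. We show that neither is needed. For any fixed treewidth and number of hidden states, we learn the observed distribution to total variation distance $\epsilon$ in time polynomial in $n$, the size of the observed alphabet, $1/\epsilon$ and $1/\sigma$, where $\sigma$ bounds the smallest singular value of each channel from below. The graph and the channels are unknown and the potentials are arbitrary. The algorithm conditions on a few hidden variables at a time by guessing left inverses of their channels. A decoupling inequality for the Hellinger distance keeps the errors of the resulting recursion polynomial.
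\end{abstract}

\section{Introduction}

A graphical model describes a distribution on many variables through interactions among a few variables at a time. The learner receives iid samples and must approximate the distribution without knowing the graph. For trees this is achieved by the Chow--Liu algorithm \cite{ChowLiu,Bhattacharyya}. Polynomial time algorithms also exist for every fixed treewidth \cite{Narasimhan,Chechetka}. None of these results assumes anything about the strength of the interactions.

Much less is known when each variable is observed through a noisy channel. Ising models can be learned when the noise rates are given \cite{Goel}. For unknown noise, the case of binary variables on a tree falls within the work of \cite{Cryan} on two-state evolutionary trees. With more states, the algorithms for trees \cite{Mossel} and for hidden Markov models \cite{Hsu} require the transition matrices, as well as the channels, to be far from singular. Work on recovering a tree from noisy samples likewise assumes non-degenerate edges \cite{Katiyar,Casanellas}. For graphs with cycles there are methods that take a junction tree as input and impose rank conditions on it \cite{Parikh}, and methods that rely on large girth and decay of correlations \cite{Anandkumar}. A condition on the channels alone is used in \cite{Golowich}, in a quasi-polynomial time algorithm for controlled chains whose order is known.

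Some condition is unavoidable, since a chain with four states and singular channels can encode parity with noise \cite{Mossel}. This leaves open whether well conditioned channels are enough. That is, does bounded treewidth still permit efficient learning when the graph is unknown, the channels are unknown and the interactions are arbitrary? To our knowledge this was open even for three-state variables on a tree, and for binary variables at treewidth two.

We answer the question affirmatively. We first show how to condition on a small set of hidden variables and split the remaining variables into nearly independent pieces. We then show how to carry approximate models from one such splitting to another. These tools are combined in a dynamic program. This paper contributes the following.

\begin{itemize}
\item An algorithm that learns the observed distribution of any model with treewidth $w$, $S$ hidden states and $k$ observed symbols per vertex, from $(nk/\sigma\epsilon)^{O(w)}$ samples and in time $(nk/\sigma\epsilon)^{O(wS(w+S))}$ (theorem \ref{thm:main}).
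\item A test for independence given hidden variables that needs a guess of the channels of those variables only (lemma \ref{lem:pieces}).
\item A way to turn any approximation of a product distribution into approximations of its factors, losing only a constant factor in the summed error (lemma \ref{lem:decouple}).
\end{itemize}
The hypothesis we return supports exact sampling, marginalization and conditioning. It is not itself a hidden model on a graph of treewidth $w$. The exponents are large and we make no claim of practicality. Proofs are deferred to the appendix.

\section{The Hidden Markov Framework}

\subsection{Markov Random Fields}

Let $G$ be a graph on a set $V$ of $n \ge 2$ vertices, with treewidth at most $w$, where $1 \le w \le n$. Vertex $v$ carries a variable $X_v \in [S_v] = \{1,\dots,S_v\}$, with $S_v \le S$. We say $X = (X_v)_{v \in V}$ is a \emph{Markov random field} on $G$ if its distribution is proportional to a product of non-negative functions on the cliques of $G$. Zeros are allowed. We need two standard facts \cite{Lauritzen}, which hold conditionally on any event $X_W = x$ of positive probability.
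\begin{itemize}
\item[(M1)] The vectors $X_K$, for $K$ a connected component of $G - W$, are independent. The distribution of $X_K$ depends on $x$ only through its values on the set $N(K) \subseteq W$ of neighbours of $K$.
\item[(M2)] $V \setminus W$ can be ordered so that each $v$ has a set $\pa(v)$ of at most $w$ predecessors, with $X_v$ independent of its other predecessors given $X_{\pa(v)}$.
\end{itemize}
The order in (M2) comes from a chordal completion of $G - W$.

\subsection{Channels}

A \emph{channel} at $v$ is a $k \times S_v$ column stochastic matrix $T_v$. Given $X$, the observations $Y_v \in [k]$ are independent, and $Y_v$ is drawn from column $X_v$ of $T_v$.

\begin{definition}
$Y = (Y_v)_{v \in V}$ is a \emph{$\sigma$-observable field} if it arises in this way and $\lVert T_v u \rVert_2 \ge \sigma \lVert u \rVert_2$ for all $v$ and all $u \in \RR^{S_v}$.
\end{definition}
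The learner is given $n, w, S, k$, the number $\sigma \in (0,1]$ and iid copies of $Y$. We may assume $2 \le S \le k$. The goal is to approximate the distribution of $Y$. The distribution of $X$ is in general not identifiable, see appendix \ref{app:examples}.

\subsection{Distances and Hypotheses}\label{sec:hyp}

For finite measures on a finite set write $H^2(\mu,\nu) = \sum_z (\sqrt{\mu(z)} - \sqrt{\nu(z)})^2$. The \emph{Hellinger distance} $H$ is a metric, it does not increase under marginalization, and $H^2(\mu,\nu) \le \lVert \mu - \nu \rVert_1$. For weights $u_i \ge 0$,
$$
H^2\Big(\sum_i u_i \mu_i, \sum_i u_i \nu_i\Big) \le \sum_i u_i H^2(\mu_i,\nu_i).
$$
For probability distributions, $H^2 \le 2$, the total variation distance is at most $H$, and $H^2(\otimes_i P_i, \otimes_i Q_i) \le \sum_i H^2(P_i,Q_i)$. We use these facts without comment.

Our hypotheses are sum-product formulas, as in \cite{Gens}. Let $\Fclass_0$ consist of the distributions with independent coordinates on $[k]^A$, for $A \subseteq V$. Let $\Fclass_t$ consist of the products, over disjoint sets of coordinates, of mixtures of at most $S$ members of $\Fclass_{t-1}$. By induction, $\Fclass_t$ contains $\Fclass_{t-1}$ and is closed under products, marginalization and conditioning on the values of some coordinates. Each coordinate occurs in at most $S^t$ leaves of a formula in $\Fclass_t$. All of these operations, as well as evaluation and sampling, therefore take time polynomial in $n$, $k$ and $S^t$.

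\subsection{Parameters}

Fix an accuracy $\epsilon \in (0,1)$ and a confidence $\delta \in (0,1/2)$. Throughout,
$$
m = w+1, \quad b = 6m, \quad M = m^m, \quad \kappa = \lceil \sqrt{k}/\sigma \rceil, \quad L = (2m+1)(\lfloor \log_2 n \rfloor + 1),
$$
$$
\eta = \frac{\epsilon^2}{10^{6L} n}, \quad \beta = \frac{\eta}{S^b}, \quad \tau = \frac{\eta}{4n^2 k M^2 (S\kappa)^m}, \quad \xi = \frac{\beta\tau}{4M}, \quad \gamma = \frac{\xi}{2b\kappa^b}.
$$
The algorithm conditions on at most $b$ variables at once and runs for $L$ rounds. The tolerances on the second line are all at least $\Lambda^{-O(w)}$, where $\Lambda = nk/(\sigma\epsilon)$. Each of $n\tau$, $k\tau$ and $kS\gamma$ is at most $\eta$.

\section{Conditioning on Hidden Variables}

A left inverse of a channel turns a function of its input into an unbiased estimator computed from its output. This is theorem 1 of \cite{vanRooyen}, which extends the method of \cite{Natarajan} for label noise. We apply it to indicator functions and choose the estimators to be sparse. Write $\pred{\cdot}$ for the indicator of an event.

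\begin{lemma}\label{lem:unbiased}
For all $v$ and $i \in [S_v]$ there is a vector $r_{v,i} \in \RR^k$, with at most $S$ non-zero entries and $\lVert r_{v,i} \rVert_1 \le \kappa$, such that for all $W \subseteq V$, values $x$ of $X_W$ and functions $g$
$$
\EE\Big[ g(Y_{V \setminus W}) \prod_{v \in W} r_{v,x_v}(Y_v) \Big] = \EE\big[ g(Y_{V \setminus W}) \pred{X_W = x} \big].
$$
\end{lemma}
We cannot afford to search for these vectors at all vertices together, but we can do so at $b$ vertices. Let $\mathcal{R}$ be the set of vectors in $[-\kappa,\kappa]^k$ that have at most $S$ non-zero entries, all multiples of $\gamma$.

\begin{definition}
A \emph{guess} $s$ consists of a set $W_s \subseteq V$ with $|W_s| \le b$ and a vector $r_v \in \mathcal{R}$ for each $v \in W_s$. The \emph{faithful} guess $s(W,x)$ has $W_s = W$, with $r_v$ obtained by rounding each entry of $r_{v,x_v}$ toward zero to a multiple of $\gamma$.
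\end{definition}
The algorithm treats all guesses alike. Faithful guesses appear only in the analysis. Given a batch of $N$ samples and a function $g$ with values in $[-1,1]$, define
$$
\hat\mu_s(g) = \frac{1}{N} \sum_{j=1}^N g(Y^j_{V \setminus W_s}) \prod_{v \in W_s} r_v(Y^j_v).
$$
We compute $\hat p_s = \hat\mu_s(1)$ once, from the first batch. A guess is \emph{active} if $\hat p_s \ge \beta/2$, in which case we put $\hat P_s(g) = \hat\mu_s(g)/\hat p_s$. A run of the algorithm is \emph{accurate} if every $\hat\mu_s(g)$ it computes is within $\xi/2$ of its expectation over the batch. Finally, call $(W,x)$ \emph{heavy} if $\Pr(X_W = x) \ge \beta$.

\begin{lemma}\label{lem:estimates}
In an accurate run, let $s = s(W,x)$. If $(W,x)$ is heavy then $s$ is active. If $s$ is active then $\Pr(X_W = x) > 0$, and every computed $\hat P_s(g)$ is within $\tau/M$ of $\EE[g(Y_{V \setminus W}) \mid X_W = x]$.
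\end{lemma}
We write $P^x$ for the distribution of $(X_{V \setminus W}, Y_{V \setminus W})$ given $X_W = x$. A set of vertices $A$ in a subscript denotes the marginal of $Y_A$, as in $P^x_A$.

\subsection{Finding Independent Pieces}

In a model of bounded treewidth, approximate independence can be checked on small sets of variables \cite{Chechetka}. We need a version of this principle that uses only the observations. For a distribution $P$ of $Y$, the joint \emph{cumulant} of the indicators $\pred{Y_a = y_a}$, $a \in A$, is
\begin{equation}\label{eq:cumulant}
c(y_A) = \sum_{\pi} (-1)^{|\pi|-1} (|\pi|-1)! \prod_{B \in \pi} P(y_B),
\end{equation}
where $\pi$ ranges over the partitions of $A$. It vanishes if $A$ splits into two non-empty independent groups, and $P(y_A) = \sum_\pi \prod_{B \in \pi} c(y_B)$ \cite{Speed}.

For an active guess $s$, estimate \eqref{eq:cumulant} for all $A \subseteq V \setminus W_s$ with $|A| \le m$, using the probabilities given by $\hat P_s$ clipped to $[0,1]$. Join all the vertices of $A$ whenever one of its estimated cumulants exceeds $\tau$ in absolute value. Let $\Pi_s$ be the partition of $V \setminus W_s$ into connected components of the resulting graph. For an inactive guess let $\Pi_s$ consist of singletons. We call the members of $\Pi_s$ \emph{pieces}.

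\begin{lemma}\label{lem:pieces}
In an accurate run, let $s = s(W,x)$. Every piece of $\Pi_s$ lies within one component of $G - W$. If $s$ is active, there is a distribution $\bar P^x$ under which the pairs $(X_D,Y_D)$, $D \in \Pi_s$, are independent, and which satisfies $H^2(P^x, \bar P^x) \le \eta/n$.
\end{lemma}
Thus a component may be broken into many pieces, but only along weak dependencies. The learner does not find out which pieces belong together. Moreover the partitions of different guesses need not be nested.

\section{Reusing Approximate Models}

Our recursion has depth $O(w \log n)$. It can tolerate the loss of a constant factor in the error at each level, but not the loss of a factor of $n$ or $1/\sigma$. This section gives two operations that meet this requirement.

\subsection{Selecting from a List}

Hypotheses can be selected in Hellinger distance by robust pairwise tests \cite{Baraud}. We use the test function of \cite{Suresh}. As it is bounded, its mean can be estimated through lemma \ref{lem:estimates}. For finite measures $\mu$ and $\nu_1,\dots,\nu_q$, with total masses written $|\nu_i|$, put
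$$
\psi_{ij} = \frac{\nu_i - \nu_j}{\nu_i + \nu_j}, \qquad t_{ij} = \sum_z \mu(z)\psi_{ij}(z) - \frac{|\nu_i| - |\nu_j|}{2},
$$
where $0/0 = 0$. To \emph{select for the target} $\mu$ is to form estimates $\hat t_{ij}$ and return a $\nu_j$ that minimizes $\max_i \hat t_{ij}$.

\begin{lemma}\label{lem:select}
If $|\hat t_{ij} - t_{ij}| \le \tau$ for all $i,j$, then the selected measure $\nu$ satisfies
$$
H^2(\mu,\nu) \le 82 \min_i H^2(\mu,\nu_i) + 16\tau.
$$
\end{lemma}

\subsection{Splitting a Model into Factors}

Suppose $Q$ approximates a product $P = P_1 \otimes \dots \otimes P_q$ and we want approximations of the factors. The marginals of $Q$ are a poor choice. If $Q$ follows $P$ except on an event of probability $h$, on which every coordinate takes an impossible value, then the errors of the marginals sum to about $qh$. We instead condition on a sample from $Q$.

\begin{lemma}[Decoupling]\label{lem:decouple}
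For all product distributions $P = P_1 \otimes \dots \otimes P_q$ and all distributions $Q$ on the same finite space,
$$
\EE_{z \sim Q} \min\Big\{ 1, \sum_{i=1}^q H^2\big(P_i, Q_i(\cdot \mid z_{<i})\big) \Big\} \le 4 H^2(P,Q),
$$
where $Q_i(\cdot \mid z_{<i})$ is the distribution under $Q$ of coordinate $i$ given the earlier coordinates.
\end{lemma}
A typical sample therefore yields good approximations of all the factors at once, and no knowledge of $P$ is needed to find them. The inequality goes in the opposite direction to chain rule upper bounds for the Hellinger distance such as \cite{Jayram}. Conditioning in order to remove correlations is also the basis of the rounding method of \cite{Raghavendra}.

\section{Upper Bounds for Observable Fields}

\subsection{Decomposing the Graph}

A \emph{block} is a pair $(W,K)$ with $|W| \le b$ and $K$ a component of $G - W$. There are two \emph{moves} from a block.
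\begin{itemize}
\item If $|W| < b$ we may \emph{pin} a vertex $v \in K$. The children are the blocks $(W \cup \{v\}, K')$ with $K' \subseteq K$. There are none if $K = \{v\}$.
\item We may \emph{release} to any set $W'$ with $N(K) \subseteq W' \subseteq W$. The only child is $(W',K)$.
\end{itemize}
No block has height $0$. A block has \emph{height at most $t$} if it has a move all of whose children have height at most $t-1$. The following is a form of the balanced tree decomposition of \cite{Bodlaender}.

\begin{lemma}\label{lem:height}
Every block $(\emptyset,K)$ has height at most $L$.
\end{lemma}
For a known model, pinning and releasing is the inference method of recursive conditioning \cite{Darwiche}. Our learner knows neither the blocks nor the moves. It tries all moves from all guesses, and lets the data choose between the results separately on each piece.

\subsection{The Algorithm}

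First compute $\hat p_s$ and $\Pi_s$ for every guess $s$ from one batch of samples. The algorithm then maintains a distribution $Q^t_s$ on $[k]^{V \setminus W_s}$ for each guess. This is uniform if $t = 0$ or $s$ is inactive. In round $t = 1,\dots,L$, do the following for every active $s$, starting with an empty list for each piece of $\Pi_s$.

\begin{enumerate}
\item \textbf{Condition.} For each guess $s'$, let $D_1,\dots,D_q$ be the pieces of $\Pi_s$ that are disjoint from $W_{s'}$, in a fixed order. Draw $J = \lceil \log_2 (2Ln(nS+1)^b/\delta) \rceil$ independent samples $z$ from $Q^{t-1}_{s'}$. For each $z$ and $i$, add to the list of $D_i$ the conditional distribution
$$
Q^{t-1}_{s'}\big(Y_{D_i} = \cdot \mid Y_{D_1} = z_{D_1}, \dots, Y_{D_{i-1}} = z_{D_{i-1}}\big).
$$

\item \textbf{Mix.} If $|W_s| < b$, consider each piece $D$, vertex $v \in D$ and sequence $r^1,\dots,r^{S'} \in \mathcal{R}$ with $1 \le S' \le S$. Let $s_i$ extend $s$ by the vector $r^i$ at $v$, and let $F_i$ be the marginal of $Q^{t-1}_{s_i}$ on $D \setminus v$. For each symbol $y \in [k]$, select a measure $\nu_y$ from
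$$
\Big\{ \sum_i u_i F_i \ : \ u_i \in [0,1] \text{ a multiple of } \gamma \Big\},
$$
using $\hat P_s(\pred{Y_v = y}\psi)$ as the estimate of the target's integral of $\psi$. Normalize the measure $(y, z) \mapsto \nu_y(z)$ on $[k]^D$ and add it to the list of $D$. If this measure is zero, add the uniform distribution instead.

\item \textbf{Select.} For each piece $D$, select a distribution $C_D$ from its list, using the estimates $\hat P_s(\psi)$. Round the probabilities in its formula to short rationals, changing it by at most $\eta/n$ in $\ell_1$ distance. Let $Q^t_s$ be the product of the rounded distributions.
\end{enumerate}
Steps 2 and 3 of each round use one fresh batch each, shared among all guesses. The output is $Q^L_s$ for the empty guess $s$.

Every $Q^t_s$ belongs to $\Fclass_t$, since step 1 produces members of $\Fclass_{t-1}$ and step 2 produces mixtures of at most $S$ of them. Every $Q^t_s$ is also a product over $\Pi_s$.

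\subsection{Bounding the Error}

Consider an accurate run, a round $t$, a heavy $(W,x)$ and the guess $s = s(W,x)$. For a union $A$ of pieces of $\Pi_s$ define
$$
\ell(A) = \min\Big\{ 1, \sum_{D \in \Pi_s,\ D \subseteq A} H^2(P^x_D, C_D) \Big\}.
$$
Write $Q^t_{s,A}$ for the marginal of $Q^t_s$ on $A$. The next two lemmas describe what steps 1 and 2 achieve.

\begin{lemma}\label{lem:condition}
Fix, before the draws of round $t$, a guess $s'$ and a union $A$ of pieces of $\Pi_s$ that is disjoint from $W_{s'}$. Suppose that under $Q^{t-1}_{s'}$ the vector $Y_A$ is independent of the coordinates in the other pieces of $\Pi_s$ that are disjoint from $W_{s'}$. Then, except on an event of probability at most $2^{-J}$,
$$
\ell(A) \le 1400 \big( H^2(\bar P^x_A, Q^{t-1}_{s',A}) + \eta \big).
$$
\end{lemma}

\begin{lemma}\label{lem:mix}
Suppose $|W| < b$ and $v \in D \in \Pi_s$. Let $p_i = \Pr(X_v = i \mid X_W = x)$ and $s_i = s(W \cup \{v\}, (x,i))$. Then
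$$
\ell(D) \le 60000 \Big( \sum_{i : p_i > 0} p_i H^2\big(P^{(x,i)}_{D \setminus v}, Q^{t-1}_{s_i, D \setminus v}\big) + \eta \Big).
$$
\end{lemma}
After a pin, lemma \ref{lem:mix} deals with the piece containing the pinned vertex and lemma \ref{lem:condition} with the other pieces of the component. After a release, lemma \ref{lem:condition} deals with all of them. To state the result, define the error of a block by
$$
E_t(W,K) = \sum_x \Pr(X_W = x) \, H^2\big(P^x_K, Q^t_{s(W,x),K}\big).
$$

\begin{lemma}\label{lem:induction}
Except on an event of probability at most $\delta/2$, an accurate run satisfies
$$
E_t(W,K) \le 10^{6t} |K| \eta
$$
for all $t \le L$ and all blocks $(W,K)$ of height at most $t$.
\end{lemma}
Together with lemma \ref{lem:height} this gives our main result.

\begin{theorem}[Learning Observable Fields]\label{thm:main}
Let $Y$ be a $\sigma$-observable field on an unknown graph with $n$ vertices and treewidth at most $w$, with at most $S$ hidden states and $k$ observed symbols per vertex. Let $\Lambda = nk/(\sigma\epsilon)$. From $\Lambda^{O(w)} \log(1/\delta)$ iid samples, and in time
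$$
\Lambda^{O(wS(w+S))} \, \mathrm{polylog}(1/\delta),
$$
the algorithm outputs a sum-product formula that, with probability at least $1-\delta$, is within total variation distance $\epsilon$ of the distribution of $Y$. The constants in the exponents are absolute.
\end{theorem}
The bounds do not involve the potentials or the probabilities of the hidden states. Interactions may be deterministic, singular or arbitrarily weak, and degrees may be unbounded.

\section{Which Assumptions are Needed?}

The condition on the channels cannot be dropped unless parity with noise is easy, as the construction in \cite{Mossel} has treewidth one and a constant number of states. Theorem \ref{thm:main} shows that, for a fixed number of states, singular transitions alone cannot produce such hardness.

The exponent should also be expected to grow with $w$. A collection of uniform bits, together with a noisy parity of $w$ of them, is a Markov random field of treewidth $w$. Learning in time $n^{o(w)}$, even with noiseless channels, would thus give an algorithm of that speed for sparse parity with noise. This is the usual obstruction for higher order fields \cite{Klivans}.

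We do not know whether the exponent of the running time must grow with $S$. It need not for chains of known order with non-singular transitions \cite{Hsu}. In our algorithm this dependence comes from the grids of estimators and weights and from the size of the formulas. It is absent from the exponent of the sample size.

\section{Conclusion}

For a fixed number of states, graphical models of bounded treewidth remain learnable in polynomial time when every variable passes through its own unknown, well conditioned channel. The learner identifies neither the channels nor the graph. It guesses a few unbiased estimators at a time, and the guesses it retains in different parts of the model need not agree with one another. Two questions remain: whether the running time can be made polynomial in the number of states, and whether the hypothesis can be a hidden model of the same treewidth.

\appendix
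\section{Appendix}

\subsection{Examples}\label{app:examples}

The following channels satisfy our condition. Their parameters, and their type, may vary from vertex to vertex.

\begin{center}
\begin{tabular}{l||l}
Channel & Valid $\sigma$ \\ \hline
A bit is flipped with probability $a_0$ or $a_1$, according to its value & $|1 - a_0 - a_1|/\sqrt{2}$ \\ \hline
A symbol is kept with probability $\theta$ and otherwise made uniform & $\theta$ \\ \hline
A symbol is kept with probability $\theta$ and otherwise erased & $\theta$
\end{tabular}
\end{center}

\paragraph{The hidden distribution is not identifiable.} Let $X_1, X_2$ be uniform signs with correlation $\rho$, seen through the second channel with parameters $\theta_1, \theta_2$. The distribution of $Y$ depends only on the product $\theta_1\theta_2\rho$, so no number of samples determines $\rho$.

\paragraph{Latent variables with anchors.} Take a model of bounded treewidth, with bounded alphabets, in which some variables are latent. Suppose each latent variable has an observed neighbour of degree one, whose distribution given that variable is a well conditioned channel. Regard this neighbour as the observation of the latent variable, and give all other observed variables the identity channel. Theorem \ref{thm:main} then applies. Such neighbours are the anchors of \cite{Halpern}, where they are supplied by an expert. Here the learner is told neither which variables are anchors nor how many latent variables there are.

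\subsection{Proof of Lemma \ref{lem:unbiased}}

\begin{proof}
Row $i$ of the pseudo-inverse of $T_v$ solves $r^\top T_v = e_i^\top$. It has $\ell_2$ norm at most $1/\sigma$, and hence $\ell_1$ norm at most $\kappa$. Minimizing $\lVert r \rVert_1$ subject to these $S_v$ equations is a linear program, which has an optimal basic solution with at most $S_v$ non-zero entries. Call this solution $r_{v,i}$. The equations say that $\EE[r_{v,i}(Y_v) \mid X] = \pred{X_v = i}$. The identity follows by conditioning on $X$, given which the $Y_v$ are independent.
\end{proof}

\subsection{Proof of Lemma \ref{lem:estimates}}

\begin{proof}
Let $\mu(g) = \EE[g(Y_{V \setminus W}) \pred{X_W = x}]$ and $p = \mu(1)$. Rounding changes the product of estimators by at most $b\gamma\kappa^{b} = \xi/2$ at every point. By lemma \ref{lem:unbiased} and accuracy, $|\hat\mu_s(g) - \mu(g)| \le \xi$. In particular $|\hat p_s - p| \le \xi < \beta/2$. Hence $p \ge \beta$ implies that $s$ is active, and if $s$ is active then $p > 0$. In the latter case
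$$
\Big| \frac{\hat\mu_s(g)}{\hat p_s} - \frac{\mu(g)}{p} \Big| \le \frac{|\hat\mu_s(g) - \mu(g)|}{\hat p_s} + \frac{|\mu(g)|}{p} \frac{|p - \hat p_s|}{\hat p_s} \le \frac{4\xi}{\beta} = \frac{\tau}{M}. \qedhere
$$
\end{proof}

\subsection{Proof of Lemma \ref{lem:pieces}}

\begin{proof}
There is nothing to prove if $s$ is inactive, so let it be active. All probabilities below are conditional on $X_W = x$.

A set of size $a$ has at most $a^a$ ordered partitions, that is $\sum_\pi |\pi|! \le a^a$. Hence $|c(y_A)| \le |A|^{|A|}$. By lemma \ref{lem:estimates}, the product indexed by $\pi$ in \eqref{eq:cumulant} is estimated to within $|\pi|\tau/M$. Each cumulant is therefore estimated to within $\tau$. If $A$ meets two components of $G - W$, its cumulants vanish by (M1), and its vertices are not joined on account of $A$. This proves the first claim. If $|A| \le m$ and $A$ meets two pieces, all its estimates are at most $\tau$ in absolute value, so $|c(y_A)| \le 2\tau$.

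Take $U \subseteq V \setminus W$ with $|U| \le m$ and a piece $D$. Put $U_1 = U \cap D$ and $U_2 = U \setminus D$. Expanding in cumulants,
$$
\Pr(y_U) - \Pr(y_{U_1})\Pr(y_{U_2}) = \sum_{\pi} \prod_{B \in \pi} c(y_B),
$$
where the sum is over the partitions of $U$ in which some part meets both $U_1$ and $U_2$. There are at most $M$ terms. In each, one factor is at most $2\tau$ in absolute value and the others have product at most $M$. The difference is thus at most $2\tau M^2$ in absolute value.

Multiply by $\prod_{u \in U} r_{u,i_u}(y_u)$ and sum over $y_U$. Since $\EE[r_{u,i}(Y_u) \mid X] = \pred{X_u = i}$, this gives the corresponding difference for the event $X_U = (i_u)_{u \in U}$, and bounds it by $2\tau M^2\kappa^m$. Write $\lambda_U$ for the distribution of $X_U$. Summing over the hidden values,
\begin{equation}\label{eq:local}
\lVert \lambda_U - \lambda_{U_1} \otimes \lambda_{U_2} \rVert_1 \le \zeta := 2\tau M^2 (S\kappa)^m.
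\end{equation}

Now order $V \setminus W$ as in (M2). Let $D(v)$ be the piece containing $v$, and let $\Gamma_v$ be the conditional distribution of $X_v$ given $X_{\pa(v) \cap D(v)}$, defined arbitrarily on null events. Define $\bar\lambda$ by drawing the variables in order from the kernels $\Gamma_v$. The pieces are independent under $\bar\lambda$. Replacing one kernel at a time gives
$$
\lVert \lambda_{V \setminus W} - \bar\lambda \rVert_1 \le \sum_v \lVert \lambda_{\pa(v) \cup \{v\}} - \lambda_{\pa(v)} \Gamma_v \rVert_1,
$$
where $\lambda_{\pa(v)} \Gamma_v$ is the joint distribution obtained by appending a draw from $\Gamma_v$.

Apply \eqref{eq:local} with $U = \pa(v) \cup \{v\}$ and $D = D(v)$. We have $\lambda_{U_1} \otimes \lambda_{U_2} = (\lambda_{U_1 \setminus v} \otimes \lambda_{U_2})\Gamma_v$. Marginalizing \eqref{eq:local} shows that $\lambda_{U_1 \setminus v} \otimes \lambda_{U_2}$ is within $\zeta$ of $\lambda_{\pa(v)}$. Each summand is therefore at most $2\zeta$. Let $\bar P^x$ be the distribution obtained by drawing the hidden variables from $\bar\lambda$ and applying the channels. Then $H^2(P^x,\bar P^x) \le \lVert P^x - \bar P^x \rVert_1 \le 2n\zeta \le \eta/n$.
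\end{proof}

\subsection{Proof of Lemma \ref{lem:select}}

\begin{proof}
Let $H_i = H(\mu,\nu_i)$ and $d_{ij}^2 = \sum (\nu_i + \nu_j)\psi_{ij}^2$. Comparing term by term, $d_{ij} \ge H(\nu_i,\nu_j)$. Writing $\nu_i = \frac12(\nu_i + \nu_j) + \frac12(\nu_i - \nu_j)$ gives
$$
t_{ij} = \tfrac12 d_{ij}^2 + \sum (\mu - \nu_i)\psi_{ij}.
$$
Now $\mu - \nu_i = (\sqrt\mu - \sqrt{\nu_i})^2 + 2(\sqrt\mu - \sqrt{\nu_i})\sqrt{\nu_i}$, while $|\psi_{ij}| \le 1$ and $\sum \nu_i \psi_{ij}^2 \le d_{ij}^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:test}
t_{ij} \ge \tfrac12 d_{ij}^2 - H_i^2 - 2H_i d_{ij} \ge \tfrac14 d_{ij}^2 - 5H_i^2.
\end{equation}
Let $o$ minimize $H_o$ and let $j$ be the selected index. Since $t_{io} = -t_{oi} \le 5H_o^2$ for all $i$,
$$
t_{oj} \le \max_i \hat t_{ij} + \tau \le \max_i \hat t_{io} + \tau \le 5H_o^2 + 2\tau.
$$
By \eqref{eq:test}, $d_{oj}^2 \le 40H_o^2 + 8\tau$. Hence $H_j^2 \le 2H_o^2 + 2d_{oj}^2 \le 82H_o^2 + 16\tau$.
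\end{proof}

\subsection{Proof of Lemma \ref{lem:decouple}}

\begin{proof}
For $z$ with $Q(z) > 0$ let $\Delta(z)$ be the sum in the statement, and put
$$
a_i(z) = \sum_{u} \sqrt{P_i(u) Q_i(u \mid z_{<i})} = 1 - \tfrac12 H^2\big(P_i, Q_i(\cdot \mid z_{<i})\big), \qquad a(z) = \prod_i a_i(z).
$$
Then $a(z)^2 \le e^{-\Delta(z)}$. On the set where $P(z)Q(z) > 0$ we have $a(z) > 0$. Define on this set
$$
R(z) = \frac{\sqrt{P(z)Q(z)}}{a(z)} = \prod_i \frac{\sqrt{P_i(z_i) Q_i(z_i \mid z_{<i})}}{a_i(z)}.
$$
As $a_i(z)$ depends only on $z_{<i}$, summing over $z_q, z_{q-1}, \dots, z_1$ in turn shows that $\sum R \le 1$. H\"older's inequality with exponents $2, 4, 4$ gives
$$
1 - \tfrac12 H^2(P,Q) = \sum \sqrt{PQ} = \sum R^{1/2} P^{1/4} (a^2 Q)^{1/4} \le (\EE_Q \, a^2)^{1/4}.
$$
Consequently
$$
\EE_Q (1 - e^{-\Delta}) \le 1 - \big(1 - \tfrac12 H^2(P,Q)\big)^4 \le 2H^2(P,Q).
$$
To finish, use $\min\{1,\Delta\} \le 2(1 - e^{-\Delta})$.
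\end{proof}

\subsection{Proof of Lemma \ref{lem:height}}

We use the separator property of treewidth \cite{Robertson}: for every $Z \subseteq V$ there is a set $B$ of at most $m$ vertices such that each component of $G - B$ contains at most $|Z|/2$ vertices of $Z$.

\begin{proof}
We show by induction on $j$ that a block $(W,K)$ with $|W| \le 4m$ and $|K| < 2^j$ has height at most $(2m+1)j$. For $j = 0$ there are no such blocks.

For $j \ge 1$, take a separator $B_1$ for $Z = K$ and a separator $B_2$ for $Z = W$, and let $B = B_1 \cup B_2$. As long as the current component contains a vertex of $B$, pin such a vertex. Along any sequence of children this takes at most $2m$ moves, and at most $6m = b$ vertices are pinned at any time.

Any component $K'$ reached at the end is connected and disjoint from $B$. It lies in a component of $G - B_1$, so $|K'| \le |K|/2$. It also lies in a component $K''$ of $G - B_2$. Every neighbour of $K'$ is in $W \cup B$, and a neighbour outside $B$ is in $K''$. Thus
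$$
|N(K')| \le |B| + |W \cap K''| \le 2m + 2m.
$$
Release to $N(K')$ and apply the inductive hypothesis. The lemma is the case $j = \lfloor \log_2 n \rfloor + 1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:condition}}

\begin{proof}
Let $h = H^2(\bar P^x_A, Q^{t-1}_{s',A})$. For a draw $z$ in step 1 and a piece $D \subseteq A$, let $F^z_D$ be the distribution added to the list of $D$. By the independence assumption, conditioning on pieces outside $A$ has no effect on $F^z_D$. So the $F^z_D$ are the successive conditional distributions of $Q^{t-1}_{s',A}$ at the sample $z_A$.

The distribution $\bar P^x_A$ is a product over the pieces. By lemma \ref{lem:decouple} and Markov's inequality, each draw satisfies
$$
\min\Big\{ 1, \sum_{D \subseteq A} H^2(\bar P^x_D, F^z_D) \Big\} \le 8h
$$
with probability at least $1/2$. Except with probability $2^{-J}$, some draw $z$ does so. By lemmas \ref{lem:estimates}, \ref{lem:pieces} and \ref{lem:select},
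$$
H^2(P^x_D, C_D) \le 82\big( 2\eta/n + 2H^2(\bar P^x_D, F^z_D) \big) + 16\tau.
$$
Summing over the at most $n$ pieces gives $\ell(A) \le 180\eta + 164 \cdot 8h$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mix}}

\begin{proof}
Let $e$ be the sum in the statement. Consider step 2 for the vertex $v$ and the rounded vectors $r_{v,1},\dots,r_{v,S_v}$. The extended guesses are then the faithful guesses $s_i$, and $F_i = Q^{t-1}_{s_i,D \setminus v}$.

Put $u_i(y) = p_i T_v(y,i)$. Given $X_v$, the observation $Y_v$ is independent of all other variables. Hence the target for the symbol $y$ is
$$
\mu_y := P^x(Y_v = y, Y_{D \setminus v} = \cdot) = \sum_{i : p_i > 0} u_i(y) P^{(x,i)}_{D \setminus v}.
$$
Since $\sum_y u_i(y) = p_i$, we get $\sum_y H^2(\mu_y, \sum_i u_i(y) F_i) \le e$. Rounding the weights down to multiples of $\gamma$ moves each mixture by at most $S\gamma$ in $\ell_1$ distance. By lemmas \ref{lem:estimates} and \ref{lem:select}, the measure $\nu(y,z) = \nu_y(z)$ satisfies
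$$
H^2(P^x_D,\nu) = \sum_y H^2(\mu_y,\nu_y) \le 82(2e + 2kS\gamma) + 16k\tau \le 164e + 180\eta.
$$
Normalizing moves $\sqrt\nu$ by $|1 - \lVert \sqrt\nu \rVert_2| \le H(P^x_D,\nu)$ in $\ell_2$ distance, so it at most doubles the Hellinger distance. The same bound holds if $\nu = 0$, as then $H(P^x_D,\nu) = 1$. The list of $D$ thus contains a distribution at squared distance at most $656e + 720\eta$ from $P^x_D$. A second use of lemma \ref{lem:select} gives
$$
H^2(P^x_D,C_D) \le 82(656e + 720\eta) + 16\tau \le 60000(e + \eta). \qedhere
$$
\end{proof}

\subsection{Proof of Lemma \ref{lem:induction}}

\begin{proof}
For each $t$ and each block of height at most $t$, fix a move witnessing this height. We will invoke lemma \ref{lem:condition} once for each $t$, block $(W,K)$ and heavy $(W,x)$. There are at most $Ln(nS+1)^b$ invocations, so their exceptional events have total probability at most $\delta/2$. Assume that none occurs.

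By lemma \ref{lem:pieces}, for every faithful guess $s(W,x)$, heavy or not,
\begin{equation}\label{eq:product}
Q^t_{s(W,x)} \text{ is a product over the components of } G - W, \text{ for all } t.
\end{equation}

We use induction on $t$, the case $t = 0$ being vacuous. Let $(W,K)$ have height at most $t$, let $(W,x)$ be heavy and let $s = s(W,x)$. By lemma \ref{lem:pieces}, $K$ is a union of pieces $D$ of $\Pi_s$, and
$$
H^2(P^x_K, \otimes_D P^x_D) \le 2H^2(P^x_K,\bar P^x_K) + 2\sum_D H^2(\bar P^x_D, P^x_D) \le 4\eta.
$$
Also $H^2(\otimes_D P^x_D, \otimes_D C_D) \le 2\ell(K)$, and the rounding in step 3 gives $H^2(\otimes_D C_D, Q^t_{s,K}) \le \eta$. By the triangle inequality,
\begin{equation}\label{eq:assemble}
H^2(P^x_K, Q^t_{s,K}) \le 6\ell(K) + 15\eta.
\end{equation}
We bound $\ell(K)$ for each type of move.

\emph{Release to $W'$.} Let $x'$ be the restriction of $x$ to $W'$, let $s' = s(W',x')$ and put
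$$
e(x) = H^2(P^{x'}_K, Q^{t-1}_{s',K}).
$$
By (M1), $P^x_K = P^{x'}_K$. Hence $H^2(\bar P^x_K, Q^{t-1}_{s',K}) \le 2e(x) + 2\eta$. As $K$ is a component of $G - W'$, \eqref{eq:product} shows that lemma \ref{lem:condition} applies with $A = K$. It gives
$$
\ell(K) \le 1400(2e(x) + 3\eta).
$$

\emph{Pin $v$.} Let $D$ be the piece containing $v$ and let $A = K \setminus D$. With $p_i$ and $s_i$ as in lemma \ref{lem:mix}, and with sums over the $i$ having $p_i > 0$, put
$$
e(x) = \sum_i p_i H^2\big(P^{(x,i)}_{K \setminus v}, Q^{t-1}_{s_i,K \setminus v}\big).
$$
Lemma \ref{lem:mix} gives $\ell(D) \le 60000(e(x) + \eta)$.

Under $\bar P^x$ the variables $X_v$ and $Y_A$ are independent. Their joint distribution under $\bar P^x$ is within Hellinger distance $\sqrt\eta$ of their joint distribution under $P^x$. It is also within $\sqrt\eta$ of $p \otimes \bar P^x_A$, since the two marginals of $X_v$ are that close. Therefore
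$$
\sum_i p_i H^2(P^{(x,i)}_A, \bar P^x_A) \le 4\eta, \qquad \text{and so} \qquad \sum_i p_i H^2(\bar P^x_A, Q^{t-1}_{s_i,A}) \le 2e(x) + 8\eta.
$$
Choose $i$ with $H^2(\bar P^x_A, Q^{t-1}_{s_i,A}) \le 2e(x) + 8\eta$. This choice does not depend on the draws of round $t$.

The pieces of $\Pi_s$ disjoint from $W \cup \{v\}$ are all those other than $D$. Each of them lies either in $A$ or outside $K$. By \eqref{eq:product}, under $Q^{t-1}_{s_i}$ the coordinates in $K \setminus v$ are independent of those outside $K$. So lemma \ref{lem:condition} applies with $s' = s_i$, and
$$
\ell(K) \le \ell(D) + \ell(A) \le 60000(e(x) + \eta) + 1400(2e(x) + 9\eta).
$$

\emph{Averaging over $x$.} In both cases $\ell(K) \le 73000(e(x) + \eta)$. In both cases we also have
$$
\sum_x \Pr(X_W = x) \, e(x) \le \sum_{\text{children } (W',K')} E_{t-1}(W',K').
$$
For a release this is immediate. For a pin it holds because the two distributions in each term of $e(x)$ are products over the components $K'$, by (M1) and \eqref{eq:product}. The values $x$ that are not heavy contribute at most $2\beta S^b = 2\eta$ to $E_t(W,K)$. By \eqref{eq:assemble},
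$$
E_t(W,K) \le 5 \cdot 10^5 \Big( \sum_{\text{children}} E_{t-1}(W',K') + \eta \Big).
$$
The sets $K'$ are disjoint subsets of $K$. By induction the right hand side is at most $5 \cdot 10^5 (10^{6(t-1)}|K| + 1)\eta \le 10^{6t}|K|\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{Size of the computation.} We have $|\mathcal{R}| \le k^S(2\kappa/\gamma + 1)^S = \Lambda^{O(wS)}$. There are at most $(n|\mathcal{R}| + 1)^b = \Lambda^{O(w^2S)}$ guesses. For each vertex, step 2 considers $\Lambda^{O(wS^2)}$ sequences and $\Lambda^{O(wS)}$ weight vectors. Every distribution that is built lies in $\Fclass_L$, and $S^L = n^{O(w \log S)}$.

Changing the probability vectors in a formula changes its distribution by at most the sum of their $\ell_1$ changes. So $O(wS\log\Lambda)$ bits per parameter suffice for the rounding in step 3, and numbers do not grow from round to round. The number of estimates $\hat\mu_s(g)$ is thus bounded in advance by some
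$$
Z = \Lambda^{O(wS(w+S))} \, \mathrm{polylog}(1/\delta),
$$
and the running time is polynomial in $Z$ and the batch size $N$.

\emph{Accuracy of the run.} Take $N = \lceil 8\kappa^{2b}\xi^{-2} \ln(4Z/\delta) \rceil$. Each function $g$ is determined before the batch used for it is drawn, and the terms of $\hat\mu_s(g)$ lie in $[-\kappa^b,\kappa^b]$. By Hoeffding's inequality and a union bound, the run is accurate with probability at least $1 - \delta/2$. The total number of samples is $(2L+1)N = \Lambda^{O(w)}\log(1/\delta)$.

\emph{Error.} With probability at least $1-\delta$ the run is accurate and the conclusion of lemma \ref{lem:induction} holds. The distribution $P$ of $Y$ and the output $Q$ are then both products over the components $K$ of $G$, by (M1) and \eqref{eq:product}. By lemma \ref{lem:height},
$$
H^2(P,Q) \le \sum_K E_L(\emptyset,K) \le 10^{6L} n \eta = \epsilon^2.
$$
The total variation distance is at most $H(P,Q) \le \epsilon$.
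\end{proof}

\end{document}
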